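# Implicit Bias Plus Volume Is Occam's Razor: Typical KKT Points Are as Narrow as the Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** There are two prominent explanations for the generalization of over-parameterized neural networks (NNs). According to the first, gradient descent is biased toward KKT points of a margin maximization problem. According to the second, good interpolators occupy most of the volume. Buzaglo et al. (2024) proved a version of the second for narrow teachers, with a sample complexity linear in the student's width. They asked how typical interpolators behave if they also obey the implicit bias.

**Contributions.** We show that the combination acts as an Occam's razor. In a sufficiently wide weight-normalized ReLU network of any depth, almost every KKT point has *exactly* the smallest number of neurons that can fit the training set. For vanilla deep networks, when neurons that never fire are left unconstrained, the number of weights in use is at most the teacher's parameter count times the depth. In both cases the sample complexity is independent of the student's width, and requires neither quantization nor a margin. We also treat local minima, finite tolerances, and the unmodified KKT set of two-layer networks. Neither ingredient suffices alone: for a four-neuron teacher, both the global max-margin solution and the typical interpolator can fail at arbitrarily large sample sizes.

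## 1 Introduction

Gradient flow on a homogeneous ReLU network, once its logistic or exponential loss is small, converges in direction to a KKT point of the max-margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020). This restricts the outcome of training, but it does not determine it. There are many KKT points, and some generalize poorly.

A second line of work ignores the optimizer and studies a random interpolator (Valle-Pérez et al., 2019; Chiang et al., 2023). Buzaglo et al. (2024) showed that a random quantized interpolator generalizes if the labels come from a narrow teacher. Their bounds grow linearly with the student's width, so they fall short of a rule that explicitly searches for the narrowest interpolator. Their paper ends by asking about the generalization of typical interpolators that also satisfy the implicit bias.

Their method does not apply to this question. The teacher need not be a KKT point, and the KKT set has prior probability zero. We compare *dimensions* within the KKT set instead. Optimality pins down an entire layer of the network once the other layers are given, whereas the parameters of unused neurons stay free. The largest families of KKT points therefore use very few neurons.

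**Contributions.** Let the teacher have depth $L$, $M^\star$ parameters and $K^\star$ hidden neurons. Its weights are arbitrary real numbers. Section 3 proves a dimension bound valid for every training set. Section 4 applies it to deep networks:

- In a vanilla network, require that the subnetwork of neurons that can fire be a KKT point. Then almost surely
$$\#\text{weights in use}\le LM^\star .$$
- In a scaled-neuron (weight-normalized) network of width $m\ge 2(K^\star+1)^2$, require that the whole network be a KKT point. Then almost surely
$$\#\text{neurons in use}=\text{the minimum over all interpolators of depth }L .$$
- The second result holds up to a constant factor per layer for a Guess and Check procedure that tests optimality to a finite tolerance.

Section 5 treats the unmodified KKT set of vanilla two-layer networks, and shows that implicit bias and volume each fail on their own.

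**Implications.** At constant depth, a typical KKT point of the first kind has test error $\varepsilon$ after $\tilde O(M^\star/\varepsilon)$ samples, however wide the student is. This matches the VC bound for a learner who is told the teacher's architecture, although neither the prior nor the objective counts neurons. Our results concern the uniform distribution on KKT points. We do not claim that gradient descent samples from it.

## 2 Preliminaries

**Networks.** Let $\sigma(z)=\max\{z,0\}$ and $L\ge2$. Fix an input dimension $d_0=d$ and widths $D=(d_1,\dots,d_L)$ with $d_L=1$. For $\theta=(W^{(l)},b^{(l)})_{l\le L}$, set
$$h^{(0)}=x,\qquad z^{(l)}=W^{(l)}h^{(l-1)}+b^{(l)},\qquad h^{(l)}=\sigma(z^{(l)}),\qquad f_\theta(x)=z^{(L)} .$$
We write $\beta=1$ for networks with biases and $\beta=0$ for networks without them. There are $M(D)=\sum_l d_l(d_{l-1}+\beta)$ parameters and $K(D)=\sum_{l<L}d_l$ hidden neurons. A subnetwork may have an empty layer, in which case it is constant.

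**Data.** The training set $\mathcal S$ consists of $N\ge1$ i.i.d. points $x_n\sim\mathcal D$ with labels $y_n=\operatorname{sign}f^\star(x_n)$. The teacher $f^\star$ has positive widths $D^\star\le D$ and is nonzero almost surely. We write $M^\star=M(D^\star)$ and $K^\star=K(D^\star)$.

**Evaluation metrics.** The test error is $\mathcal L_{\mathcal D}(\theta)=\mathbb P(yf_\theta(x)\le0)$. A network *interpolates* if $y_nf_\theta(x_n)>0$ for all $n$. We let $K_{\min}(\mathcal S)\le K^\star$ be the least number of hidden neurons in an interpolator of depth $L$.

**Implicit bias.** The max-margin problem is
$$\min_\theta\ R(\theta)=\tfrac12\sum_l\|W^{(l)}\|_F^2\quad\text{subject to}\quad y_nf_\theta(x_n)\ge1\ \text{ for all }n. \tag{P}$$
A feasible $\theta$ is a *KKT point* if
$$\nabla R(\theta)=\sum_n\lambda_ny_n\zeta_n,\qquad \lambda_n\ge0,\qquad \lambda_n\big(y_nf_\theta(x_n)-1\big)=0,$$
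for some $\zeta_n$ in the Clarke subdifferential $\partial_\theta f_\theta(x_n)$. For $\beta=0$ this is the condition of Lyu & Li (2020). For $\beta=1$, (P) is the usual model of weight decay with unpenalized biases (Savarese et al., 2019).

A *solution* of (P) means either a KKT point or a local minimizer. Unless noted, each statement holds under both readings.

## 3 Dimension Bounds for Random Solutions

The sets of KKT points and of local minimizers are semialgebraic. We can therefore condition on them using surface measure.

**Definition 3.1 (Typical point).** Let $\mathcal B$ be a nonempty semialgebraic set of dimension $q$, and let the prior $\mathcal P$ have density $p$. The distribution $\mathcal P_{\mathcal B}$ is proportional to $p\,d\mathcal H^q$ on $\mathcal B$, where $\mathcal H^q$ is Hausdorff measure.

We apply this definition to products of Gaussians and uniform measures on spheres. The normalizing constant is finite because semialgebraic sets have polynomial volume growth (Yomdin & Comte, 2004). The only property we use is that semialgebraic subsets of smaller dimension have probability zero. In particular, the variances of the prior do not matter.

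The *pattern* of $\theta$ is the array of signs, in $\{-,0,+\}$, of all hidden preactivations on $\mathcal S$. The *cell* $\mathcal C_l(\theta)$ consists of the feasible networks that have the same pattern as $\theta$ and differ from it only in $(W^{(l)},b^{(l)})$.

**Definition 3.2 (Layerwise optimality).** A feasible $\theta$ is *$\tau$-layerwise optimal* if $R(\theta)\le\inf_{\mathcal C_l(\theta)}R+\tau$ for every $l$. We write $\mathcal O_D$ for the set of $0$-layerwise optimal networks of widths $D$.

**Lemma 3.3 (Rigidity).** For every training set:

1. Every local minimizer of (P) is a KKT point, and every KKT point lies in $\mathcal O_D$.
2. If $\theta$ and $\theta'\in\mathcal C_l(\theta)$ are both $\tau$-layerwise optimal, then $\|W^{(l)}-W'^{(l)}\|_F^2\le8\tau$.
3. $\dim\mathcal O_D\le M(D)-\max_l d_ld_{l-1}$.

**Proof idea.** On a cell, (P) is a convex problem whose objective is strongly convex in the weights. Given the other parameters, a layer's weights thus have at most one optimal value per pattern. Treating zero as a third sign removes any need for differentiability or general position.

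The teacher itself may fail to be a solution, so we replace it with the best network of its size.

**Lemma 3.4 (Narrow solutions).** Suppose that a network of widths $D'\le D$ interpolates $\mathcal S$. Then (P) with widths $D'$ has a global minimizer $\bar\theta$. Extend $\bar\theta$ to widths $D$ by adding neurons with zero incoming and outgoing weights and, if $\beta=1$, arbitrary negative biases. The extension is a KKT point. If $\beta=1$, it is also a local minimizer.

Both lemmas are proved in Appendix A. To pass from size to test error, we use a standard bound. For a large absolute constant $C$, let
$$N_{\varepsilon,\delta}(P)=C\,\frac{PL\log P\,\log(2/\varepsilon)+\log(1/\delta)}{\varepsilon}.$$

**Lemma 3.5 (Small networks generalize).** Fix $t\ge0$ and $P\ge2$, and let $N\ge N_{\varepsilon,\delta}(P)$. With probability at least $1-\delta$, every depth-$L$ network $g$ with at most $P$ parameters and $\min_ny_ng(x_n)>t$ satisfies $\mathbb P(yg(x)\le t)\le\varepsilon$.

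*Proof.* For each architecture, the sets $\{(x,y):yg(x)\le t\}$ have VC dimension $O(PL\log P)$ (Bartlett et al., 2019). Apply the $\varepsilon$-net theorem (Blumer et al., 1989), and take a union bound over at most $(P+1)^L$ architectures. ∎

## 4 Deep Nets Sample Complexity

We consider two models. They differ in which parameters of an unused neuron remain free.

**Definition 4.1 (Vanilla model).** The parameters are independent Gaussians. The inputs lie in a compact semialgebraic set $\mathcal X$. If $\beta=0$, we assume that $\mathcal X$ lies in an open halfspace $\{x:v^\top x>0\}$, as it does when inputs have a constant coordinate.

A hidden neuron is *silent* if its output vanishes on $\mathcal X$. Deleting all silent neurons leaves the *core* of $\theta$. We let $\mathcal B^{\rm FC}$ be the set of $\theta$ whose core is a solution of (P) for its own widths.

A silent neuron contributes nothing to the predictor. Unregularized training does not update its weights, so they disappear from the limiting direction that the implicit bias describes.

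In the second model no neuron is exempt from the optimality condition.

**Definition 4.2 (Scaled-neuron model).** All hidden layers have width $m\ge d$, and the input is padded with zeros to dimension $m$. Each row of each hidden weight matrix is written as $\gamma u$, with $\gamma\in\mathbb R$ and $u\in\mathbb S^{m-1}$. The directions $u$ are uniform. The scales, biases and output weights are Gaussian, and all parameters are independent.

A neuron is *live* if $\gamma\neq0$. We let $\mathcal B^{\rm SFC}$ be the set of parameters for which the resulting $\theta$ is a solution of (P). If $\beta=0$, "solution" here means KKT point.

This is weight normalization (Salimans & Kingma, 2016). It combines the per-neuron scales and the spherical prior of Buzaglo et al. (2024).

### 4.1 Main Results

**Theorem 4.3 (Typical solutions are narrow).** Let $\mathcal S$ be any training set interpolated by a teacher of widths $D^\star\le D$.

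1. **Vanilla networks.** Almost surely under $\mathcal P_{\mathcal B^{\rm FC}}$, every layer of the core has at most $M^\star$ weights.
2. **Scaled-neuron networks.** If $m\ge4L$, then almost surely under $\mathcal P_{\mathcal B^{\rm SFC}}$ every hidden layer has at most $2K^\star$ live neurons. If $m\ge2(K^\star+1)^2$, then almost surely the total number of live neurons is exactly $K_{\min}(\mathcal S)$.

**Corollary 4.4 (Generalization).** In the vanilla model let $P=2LM^\star$. In the scaled-neuron model with $m\ge2(K^\star+1)^2$, let $P=K^\star(d+K^\star+2)+1$. If $N\ge N_{\varepsilon,\delta}(P)$, then with probability at least $1-\delta$ over $\mathcal S$,
$$\mathbb P_{\theta\sim\mathcal P_{\mathcal B}}\big(\mathcal L_{\mathcal D}(\theta)>\varepsilon\big)=0 .$$

**Proof idea.** In the vanilla model, a narrow optimum surrounded by silent neurons gives a family of codimension $M^\star$. By Lemma 3.3, a core with more than $M^\star$ weights in one layer has larger codimension.

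In the scaled-neuron model, each neuron with $\gamma=0$ contributes about $m$ free coordinates. Lemma 3.3 first rules out wide live subnetworks. Once the live subnetwork is known to be narrow, its own degrees of freedom cannot compensate for even one additional neuron. The full proof is in Appendix B.

### 4.2 Discussion: Comparison with Earlier Bounds

Take constant depth, teacher width $k$, student width $m$ and $d\le m$. The table omits $1/\varepsilon$ and logarithmic factors other than $\log Q$, where $Q$ is the number of quantization levels.

| Sampling rule | Sample complexity | Precision dependence |
|---|---|---|
| Interpolator, vanilla (Buzaglo et al., 2024) | $km\log Q$ | quantized weights |
| Interpolator, scaled (Buzaglo et al., 2024) | $(kd+k^2+m)\log Q$ | quantized weights |
| Interpolator, continuous, fixed $d$ (Madhow & Wang, 2026) | $km$ | weight bound and tolerance |
| Solution of (P) (Corollary 4.4) | $kd+k^2$ | none |

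The last row contains no $m$, even inside a logarithm. It concerns a different sampling rule from the other rows. Proposition 5.2 shows that a Gaussian prior conditioned on interpolation alone admits no such guarantee.

**Minimum widths.** Buzaglo et al. (2024) use explicit minimization of network size as the ideal against which posterior sampling is measured. Theorem 4.3 shows that sampling attains this ideal, with size measured in neurons, once the implicit bias is imposed.

### 4.3 Extension to a Finite Tolerance

The effect does not depend on conditioning on a null set. Consider the scaled-neuron model with biases, where the scales, biases and output weights are now uniform on $[-B,B]$.

**Algorithm 1 (Guess and Check for optimality).** Draw networks independently from the prior. Return the first one that is $\tau$-layerwise optimal.

Each check consists of $L$ convex quadratic programs. It makes no reference to the teacher or to the number of neurons.

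**Theorem 4.5 (Finite tolerance).** There is an absolute constant $c$ for which the following holds. Assume that $\|x\|\le1$ and $yf^\star(x)\ge1$ almost surely, and that the teacher has $R\le r^2/2$ with $r\ge1$. Let
$$m\ge4L,\qquad B\ge2(2r)^L,\qquad 0<\tau\le(BmN)^{-cL}.$$
Then Algorithm 1 halts almost surely. With probability at least $1-\tau^m$, each hidden layer of its output has fewer than $104K^\star$ neurons with $|\gamma|>\tau^{1/4}$.

Moreover, for some $P=O(K^\star d+LK^{\star2})$, if $N\ge N_{\varepsilon,\delta}(P)$ then the output has test error at most $\varepsilon$ with probability at least $1-\delta-\tau^m$.

At constant depth, an inverse polynomial tolerance suffices. The teacher's margin affects $B$ and $\tau$, but not the number of samples. The proof is in Appendix C.

## 5 Two-Layer Nets Sample Complexity

We now use neither normalization nor an exemption for silent neurons. Let
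$$f_\theta(x)=\sum_{j=1}^m a_j\sigma(w_j^\top x),$$
take a Gaussian prior, and let $\mathcal B$ be the set of solutions of (P) itself. An unused neuron now has no free parameters. Redundancy comes instead from splitting a neuron into parallel copies.

**Theorem 5.1 (Two-layer networks).** Suppose that $\mathcal D$ has a density and that the teacher has $k\le m$ neurons. For almost every $\mathcal S$, almost surely under $\mathcal P_{\mathcal B}$, the vectors $w_1,\dots,w_m$ span a space of dimension at most $k$ and lie on at most $3^k$ lines through the origin. Consequently, the conclusion of Corollary 4.4 holds with $P=O(kd+k3^k)$.

For $k\le\log_3d$ this is the teacher's parameter count up to a constant. We do not know whether the term $3^k$ can be made polynomial.

In the same model, each of the two ingredients fails without the other.

**Proposition 5.2 (Neither ingredient suffices).** Let $d=4$, $N\ge1$ and $m\ge3N$. There is a distribution with a density, labeled by a four-neuron teacher, for which the following hold with probability at least $0.9$ over $\mathcal S$:

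1. Every global minimizer of (P) has test error at least $1/5$.
2. A Gaussian network conditioned only on interpolation has test error at least $1/5$ with probability at least $0.9$.

On these same distributions, Theorem 5.1 gives a typical solution test error $O(\log N/N)$ at constant confidence. Both results are proved in Appendix D.

## 6 Related Work

**Random interpolating neural networks.** We take the narrow-teacher framework, and the use of unused neurons as a source of redundancy, from Buzaglo et al. (2024). Later work treats label noise (Harel et al., 2024), Gibbs posteriors (Dziugaite & Roy, 2025) and deep networks with continuous weights (Madhow & Wang, 2026). These bounds depend on the student's size. Vaintrob & Hänni (2026) obtain width-independent polynomial bounds for mean-field Gibbs posteriors, assuming bounded activations and polynomially bounded teacher weights. Alexander et al. (2025) show that width harms Guess and Check in matrix factorization. Yoshida et al. (2025) use dimension arguments to study exact interpolators in regression. None of these works conditions on optimality for (P).

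**Redundancy and critical points.** The embedding of narrow critical points in wider networks goes back to Fukumizu & Amari (2000). Şimşek et al. (2021) and Zhang et al. (2021) show that such embeddings produce high-dimensional critical manifolds. Bona-Pellissier et al. (2024) relate the dimension of flat minima to a local measure of complexity. Our argument also needs the converse: an upper bound on the dimension of every family of solutions with a wide core.

**Structure of the max-margin problem.** Vardi et al. (2022) prove per-layer local optimality of KKT points when no preactivation vanishes, and show that it can fail otherwise. Lemma 3.3(1) adapts their idea by keeping vanishing preactivations at zero. Step 1 of Appendix D follows the convex reformulations of Wang et al. (2022) and Mishkin & Pilanci (2023). Sparsity of shallow solutions has been established for regularized minimizers (de Dios & Bruna, 2020) and for noisy SGD (Liang et al., 2026). Nakhleh & Nowak (2025) obtain sparsest shallow interpolators from an explicit $\ell^p$ penalty with $p<1$. We use the ordinary squared norm and allow any depth.

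## 7 Discussion

**Summary.** In three models, the solutions of the max-margin problem that form the largest families have complexity controlled by the teacher. Their sample complexity is therefore independent of the student's width.

**Parameterization.** We have not settled the unmodified KKT set of vanilla networks at depth three or more. In that case, neurons that share a pattern can sometimes be rotated into one another. This may give complicated solutions more free directions than narrow ones.

**Relation to SGD.** Gradient descent weights a family of solutions by its basin of attraction, which need not track its dimension. Fitting small networks is also computationally hard in general (Blum & Rivest, 1992), so we do not expect an efficient sampler for every dataset. Our results do constrain how training can fail. In the settings above, at the stated sample sizes, a solution that generalizes poorly must lie in a lower-dimensional part of the solution set.

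## Appendix A: Proofs of the Dimension Bounds (Section 3)

We use the following facts about semialgebraic sets (Bochnak et al., 1998):

- They are closed under first-order definitions.
- Each is a finite union of smooth manifolds.
- A semialgebraic map with finite fibers preserves dimension.

### A.1 Gated networks

Fix $\theta$ and a training point $x_n$. Replace every ReLU by multiplication by a fixed gate in $\{0,1\}$. The output $f^G(x_n)$ is a polynomial in the parameters, and is affine in each layer separately.

Call $G$ *compatible* with $\theta$ if its gates equal $1$ at positive preactivations and $0$ at negative ones. Gates at zero preactivations are unrestricted. Near $\theta$, the function $f(x_n)$ is a continuous selection of the compatible polynomials. By the standard formula for such selections (Scholtes, 2012),
$$\partial_\theta f_\theta(x_n)\subseteq\operatorname{conv}\{\nabla_\theta f^G_\theta(x_n):G\text{ compatible with }\theta\}. \tag{1}$$

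Let $\theta'$ differ from $\theta$ only in layer $l$. By induction over layers, $\theta'$ has the pattern of $\theta$ if and only if its gated preactivations, computed with fixed compatible gates, have those signs. These are affine equalities and strict inequalities in layer $l$. They define a convex set, on which $f(x_n)=f^G(x_n)$ for *every* compatible $G$, because the unrestricted gates multiply zeros.

It follows that $\mathcal C_l(\theta)$ is convex. Together with (1), it also follows that
$$\langle\zeta,\theta'-\theta\rangle=f_{\theta'}(x_n)-f_\theta(x_n)\qquad\text{for all }\theta'\in\mathcal C_l(\theta),\ \zeta\in\partial_\theta f_\theta(x_n). \tag{2}$$

### A.2 Proof of Lemma 3.3

**Part 1.** At a local minimizer, Clarke's multiplier rule (Clarke, 1983, Theorem 6.1.1) gives
$$\lambda_0\nabla R=\sum_n\lambda_ny_n\zeta_n,$$
with nonnegative multipliers that are not all zero and satisfy complementary slackness. Let $\theta'$ be obtained by doubling the last layer, so that $\theta'\in\mathcal C_L(\theta)$. If $\lambda_0=0$, pairing with $\theta'-\theta$ and using (2) gives $\sum_n\lambda_n=0$, a contradiction. Hence $\theta$ is a KKT point.

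If $\theta$ is a KKT point and $\theta'\in\mathcal C_l(\theta)$, then convexity of $R$ and (2) give
$$R(\theta')-R(\theta)\ge\langle\nabla R(\theta),\theta'-\theta\rangle=\sum_n\lambda_n\big(y_nf_{\theta'}(x_n)-1\big)\ge0 .$$

**Part 2.** The two networks have the same cell, and their midpoint lies in it. Let $R_0$ be the infimum of $R$ on this cell. Then
$$R_0\le R\Big(\frac{\theta+\theta'}2\Big)=\frac{R(\theta)+R(\theta')}2-\frac18\|W^{(l)}-W'^{(l)}\|_F^2\le R_0+\tau-\frac18\|W^{(l)}-W'^{(l)}\|_F^2 .$$

**Part 3.** Consider the projection of $\mathcal O_D$ that forgets $W^{(l)}$. By Part 2 with $\tau=0$, each fiber has at most one point per pattern, so it is finite. Thus $\dim\mathcal O_D\le M(D)-d_ld_{l-1}$ for every $l$. ∎

### A.3 Proof of Lemma 3.4

**Existence.** Scaling the last layer of an interpolator makes it feasible. If $\beta=0$, the sublevel sets of $R$ are compact, so a minimizer exists.

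For $\beta=1$, we show that biases can be bounded without changing the weights or losing feasibility. Process the hidden layers in order. For a neuron with weights $w$ and bias $b$, put $t=\max_n|w^\top h^{(l-1)}(x_n)|$.

- If $b<-t$, replace $b$ by $-t$. The neuron's output on $\mathcal S$ remains zero.
- If $b>t$, replace $b$ by $t$. Its output on $\mathcal S$ changes by a constant, which we absorb into the next layer's biases.

Finally, define $t$ in the same way for the output neuron, and clip its bias to $[-t-1,t+1]$. This preserves feasibility.

Suppose that $R\le r^2/2$, and let $H_l=\max_n\|h^{(l)}(x_n)\|$. After clipping, $\|b^{(l)}\|\le rH_{l-1}$ and $H_l\le2rH_{l-1}$ for $l<L$. The minimization can therefore be restricted to a compact set. If in addition $H_0\le1\le r$, the minimizer can be chosen so that
$$\text{every bias has absolute value at most }(2r)^L. \tag{3}$$

**Extension with biases.** Near the extension, all added neurons remain inactive on $\mathcal S$. Deleting them from a nearby feasible network gives a feasible network of widths $D'$ without increasing $R$. So the extension is a local minimizer, and hence a KKT point.

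**Extension without biases.** By Lemma 3.3, $\bar\theta$ is a KKT point of the narrow problem, with subgradients $\zeta_n$. By the chain rule (Clarke, 1983, Theorem 2.3.10), each $\zeta_n$ is the restriction of a subgradient of the wide network to the original coordinates.

The other coordinates of that subgradient vanish by (1). Indeed, any monomial of $f^G$ that contains an added weight contains at least two, and all added weights are zero. So the same multipliers certify the extension. ∎

## Appendix B: Proofs for Deep Networks (Section 4.1)

### B.1 Vanilla networks

Let $\bar\theta$ be a global minimizer for widths $D^\star$. Copy it into the first $d_l^\star$ neurons of each layer, which fixes $M^\star$ parameters.

Require every other first-layer neuron to have a strictly negative preactivation on $\mathcal X$. Require every other neuron in a deeper hidden layer to have negative incoming weights and, if $\beta=1$, a negative bias. By the assumptions on $\mathcal X$, these conditions define a nonempty open set in the remaining parameters.

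On this set all added neurons are silent, so the core is $\bar\theta$ with its own silent neurons deleted. This core is feasible, and its objective is at most $R(\bar\theta)$. It is a global minimizer for its widths, because any competitor can be padded to widths $D^\star$. Hence
$$\dim\mathcal B^{\rm FC}\ge M(D)-M^\star .$$

Now partition $\mathcal B^{\rm FC}$ according to the set of silent neurons. A part whose core has widths $\mathbf k=(k_1,\dots,k_L)$, with $k_0=d$, is contained in a copy of $\mathcal O_{\mathbf k}\times\mathbb R^{M(D)-M(\mathbf k)}$. By Lemma 3.3, its dimension is at most $M(D)-\max_lk_lk_{l-1}$. It therefore has probability zero unless $\max_lk_lk_{l-1}\le M^\star$. This proves Theorem 4.3(1).

### B.2 Scaled-neuron networks

There are $H=(L-1)m$ hidden neurons. A neuron with $\gamma=0$ has $q=m-1+\beta$ remaining coordinates, namely its direction and its bias.

**Lower bound.** Suppose that an interpolator of widths at most $m$ has $K'$ hidden neurons. In the extension from Lemma 3.4, the added neurons have arbitrary directions and, if $\beta=1$, arbitrary negative biases. Hence
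$$\dim\mathcal B^{\rm SFC}\ge(H-K')q .$$

**Upper bound.** Partition $\mathcal B^{\rm SFC}$ according to the set of live neurons. Consider a part with live widths $\mathbf k$, where $k_0=m$ and $k_L=1$. Put $K=\sum_{l<L}k_l$.

A neuron with $\gamma=0$ has constant output, which is zero if $\beta=0$. Its outgoing weights in $\theta$ must vanish. Otherwise we could set them to zero and absorb the constant into the next layer's biases. This would preserve all preactivations and decrease $R$, contradicting layerwise optimality.

The live subnetwork thus lies in $\mathcal O_{\mathbf k}$, since an improvement within one of its cells would extend to an improvement of $\theta$. The live subnetwork also determines $(\gamma,u)$ for each live neuron, up to a sign. So the part has dimension at most $(H-K)q+\dim\mathcal O_{\mathbf k}$.

By Lemma 3.3, for each $l$,
$$\dim\mathcal O_{\mathbf k}\le\sum_{i\ne l}k_ik_{i-1}+\beta(K+1).$$
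Since $q\le m$, a part with positive probability must satisfy
$$K(m-1)-\sum_{i\ne l}k_ik_{i-1}\le K'm+1\qquad\text{for every }l. \tag{4}$$

**Every layer is narrow.** Take $K'=K^\star$, and choose $l<L$ with $k_l$ maximal. The sum in (4) is at most $(K-k_l)m+k_{L-1}$, and $K+k_{L-1}\le Lk_l$. Therefore
$$k_l(m-L)\le K^\star m+1 .$$
For $m\ge4L$, this gives $k_l\le2K^\star$.

**The count is minimal.** Let $m\ge2(K^\star+1)^2$. Since $K^\star\ge L-1$, we have $m\ge4L$, so the previous bound applies. Use (4) with $l=1$ and $K'=K_{\min}$. As $\sum_{i\ge2}k_ik_{i-1}\le2K^\star K$, we obtain
$$K(m-1-2K^\star)\le K_{\min}m+1 .$$
If $K\ge K_{\min}+1$, this implies
$$m\le(K_{\min}+1)(2K^\star+1)+1<2(K^\star+1)^2,$$
a contradiction. The live subnetwork interpolates, so $K=K_{\min}$. This proves Theorem 4.3(2). ∎

### B.3 Proof of Corollary 4.4

In the vanilla model, a core with an empty layer is constant. Any other core has at most $LM^\star$ weights, and no more biases than weights. In the scaled-neuron model, removing the padded coordinates leaves at most $K^\star(d+K^\star+2)+1$ parameters in the live subnetwork. In both cases, apply Lemma 3.5 with $t=0$. ∎

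## Appendix C: Proof for a Finite Tolerance (Section 4.3)

Put $\Lambda=L(2mB)^L$. Consider networks whose entries lie in $[-B,B]$, and inputs with $\|x\|\le1$. Induction over layers shows that every preactivation is $\Lambda$-Lipschitz in $\theta$ with respect to $\|\cdot\|_\infty$. The same holds for $R$. Throughout, $c$ is a sufficiently large absolute constant.

**The acceptance probability.** Let $\bar\theta$ be a global minimizer for widths $D^\star$ that satisfies (3). Set
$$s=\frac{\tau}{4r^2},\qquad \eta=\frac s\Lambda .$$
Multiply the last layer of $\bar\theta$ by $1+s$, and add neurons with zero weights and bias $-1$. The resulting network $\theta_0$ has margins at least $1+s$ and satisfies $R(\theta_0)\le R(\bar\theta)+3\tau/8$.

Suppose that $\|\theta-\theta_0\|_\infty\le\eta$. Then $\theta$ is feasible, $R(\theta)\le R(\bar\theta)+\tau$, and all added neurons are strictly inactive on $\mathcal S$. Every feasible network with this pattern has $R\ge R(\bar\theta)$. So $\theta$ is accepted.

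We bound the probability of this event from below. By a covering argument, a cap of Euclidean radius $\rho\le1$ on $\mathbb S^{m-1}$ has measure at least $(\rho/3)^m$.

- For each of the $K^\star$ original hidden rows, it suffices to match the scale within $\eta/2$ and the direction within $\eta/(2B)$. This has probability at least $(\eta/6B)^{m+1}$.
- There are at most $2Lm$ other scalars to match: added scales, biases and output weights. Each is matched with probability $\eta/B$.

Since $L\le2K^\star$ and $\eta/6B\ge\tau^2$,
$$\mathcal P(\text{accept})\ge(\eta/6B)^{6K^\star m}\ge\tau^{12K^\star m}. \tag{5}$$
In particular, the algorithm halts almost surely.

**Acceptance with many large scales.** Fix a hidden layer and a set $J$ of $k$ of its rows. Condition on all parameters other than the directions of these rows, and suppose that $|\gamma_j|>\tau^{1/4}$ for all $j\in J$.

A family of $T$ affine functions on $\mathbb R^n$ has at most $\sum_{i\le n}2^i\binom Ti\le(2T+1)^n$ sign vectors. Once the patterns of earlier layers are fixed, the $Nm$ preactivations of a layer are affine in the $km$ weights of $J$. Hence at most $(2Nm+1)^{kmL}$ patterns occur as these weights vary.

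By Lemma 3.3(2), the accepted weights with a given pattern are within $\sqrt{8\tau}$ of one another. Each direction is thus confined to a cap of Euclidean radius $\rho=3\tau^{1/4}$, which has measure at most $\rho^{m-1}$. A union bound over layers, sets $J$ and patterns gives
$$\mathcal P(\text{accept, with }k\text{ large scales in some layer})\le Lm^k(2Nm+1)^{kmL}(3\tau^{1/4})^{k(m-1)}\le\tau^{km/8}. \tag{6}$$
The last inequality uses $m\ge8$ and the bound on $\tau$. For $k=104K^\star$, dividing (6) by (5) gives at most $\tau^m$.

**Generalization.** Set to zero all scales of magnitude at most $\tau^{1/4}$. This changes the output by at most $\Lambda\tau^{1/4}\le1/4$ on the unit ball. The affected neurons become constant and can be absorbed into biases.

Outside the event bounded above, the resulting network $g$ has $O(K^\star d+LK^{\star2})$ parameters and training margins at least $3/4$. Lemma 3.5 with $t=1/2$ gives $\mathbb P(yg\le1/2)\le\varepsilon$. Since $yf_\theta\le0$ implies $yg\le1/4$, the theorem follows. ∎

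## Appendix D: Proofs for Two-Layer Networks (Section 5)

### D.1 Proof of Theorem 5.1

Write $X=(x_1,\dots,x_N)$ and $z_{nj}=w_j^\top x_n$. We fix the labels and exclude a Lebesgue-null set of $X$. This suffices because there are finitely many label vectors and $\mathcal D$ has a density.

The *type* of $\theta$ consists of the signs of all $a_j$ and all $z_{nj}$. A *certificate* for a feasible $\theta$ is a pair $(\lambda,\mu)$ with the following properties:

- $\lambda\ge0$ satisfies complementary slackness.
- $\mu_{nj}=\lambda_ny_n\mathbb I[z_{nj}>0]$ whenever $z_{nj}\ne0$.
- With $v_j=\sum_n\mu_{nj}x_n$, we have $w_j=a_jv_j$ and $a_j=w_j^\top v_j$.

By (1), every KKT point has a certificate with $|\mu_{nj}|\le\lambda_n$. For any certificate, $\|v_j\|=1$ whenever $a_j\neq0$, and
$$R(\theta)=\sum_ja_j^2=\sum_ja_jw_j^\top v_j=\sum_n\lambda_ny_nf_\theta(x_n)=\sum_n\lambda_n. \tag{7}$$

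**Step 1: a type shares its certificates.** Let $\theta$ and $\theta'$ be certified networks of the same type, and let $(\lambda,\mu)$ certify $\theta$. Then
$$R(\theta)=\sum_n\lambda_n\le\sum_n\lambda_ny_nf_{\theta'}(x_n)=\sum_ja_j'w_j'^\top v_j\le R(\theta').$$
By symmetry, equality holds throughout. This forces complementary slackness for $\theta'$, and $w_j'=a_j'v_j$ for all $j$. Thus $(\lambda,\mu)$ also certifies $\theta'$. In particular, all certified networks of type $t$ have a common objective value $V_t(X)$.

**Step 2: differentiating with respect to the data.** We claim that for almost every $X$, every certified network of type $t$ and every certificate for it satisfy
$$\sum_ja_j^2\mu_{nj}v_j=-\nabla_{x_n}V_t(X)\qquad\text{for all }n. \tag{8}$$

The tuples $(X,\theta,\lambda,\mu)$ of type $t$ form a semialgebraic set. Partition it into finitely many smooth manifolds, on each of which the support of $\lambda$ is constant. By Sard's theorem, almost every $X$ is a regular value of the projection from each manifold. Every tuple above such an $X$ then lies on a smooth local section of this projection.

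Differentiate along the section in an arbitrary direction $\dot X$. The certificate equations give
$$\dot V_t=\sum_j\big(a_j\dot a_j+w_j^\top\dot w_j\big)=\sum_{n,j}\mu_{nj}\big(\dot a_jz_{nj}+a_j\dot z_{nj}\big)-\sum_{n,j}\mu_{nj}a_jw_j^\top\dot x_n .$$
Because the type is constant, a preactivation that vanishes does so along the whole section. The first sum on the right is therefore $\sum_n\lambda_n$ times the corresponding derivative of $y_nf_\theta(x_n)$. It vanishes, since $y_nf_\theta(x_n)=1$ along the section whenever $\lambda_n>0$. Substituting $w_j=a_jv_j$ in the second sum proves (8).

Taking the inner product of (8) with $x_n$ gives $\lambda_n=-x_n^\top\nabla_{x_n}V_t(X)$. Thus *the type determines $\lambda$*. From now on, fix an $X$ for which these conclusions hold at every width up to $m$.

**Step 3: an upper bound on the dimension.** Fix a type and one of its certificates. Let
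$$J=\{j:a_j\ne0\},\qquad \Sigma=\operatorname{span}\{\mu_{\cdot j}:j\in J\}\subseteq\mathbb R^N .$$
By Step 1, a solution of this type is determined by $(a_j^2)_{j\in J}$. By (8), the matrix $\sum_{j\in J}a_j^2\,\mu_{\cdot j}v_j^\top$ is the same for all such solutions.

The vectors $v_j$, $j\in J$, are nonzero. Hence the matrices $\mu_{\cdot j}v_j^\top$ span a space of dimension at least $\dim\Sigma$. The solutions of this type thus form a set of dimension at most $m-\dim\Sigma$.

**Step 4: a large family of local minimizers.** Let $k'\le k$ be the least interpolating width, and let $\bar\theta=(a_j,w_j)_{j\le k'}$ be a global minimizer at that width. Then $|a_j|=\|w_j\|>0$ for all $j$. Put $s_j=\operatorname{sign}a_j$.

For each $j$, choose a cone $C_j\ni w_j$ of the form $\{w:e_nx_n^\top w\ge0\text{ for all }n\}$, with $e\in\{\pm1\}^N$. The vectors $p_j=|a_j|w_j$ minimize $\sum_j\|p_j\|$ subject to
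$$p_j\in C_j,\qquad y_n\sum_js_j\sigma(x_n^\top p_j)\ge1\ \text{ for all }n.$$
On these cones the constraints are linear, so Lagrange multipliers exist. Let $\lambda$ be the multipliers of the margin constraints, and put
$$G_\lambda(p)=\sum_n\lambda_ny_n\sigma(x_n^\top p).$$
Then $p_j$ minimizes $\|p\|-s_jG_\lambda(p)$ over $C_j$. By homogeneity, the minimum is zero.

The first-order conditions give a certificate for $\bar\theta$ with this $\lambda$, because the multipliers of the cone constraints affect $\mu_{nj}$ only where $z_{nj}=0$. By Step 2, $\lambda$ does not depend on the chosen cones. The possible cones $C_j$ cover a neighborhood of $w_j$. Consequently,
$$s_jG_\lambda(w)\le\|w\|\quad\text{near every positive multiple of }w_j .$$

Now replace the first neuron by $m-k'+1$ copies $(\alpha_ia_1,\alpha_iw_1)$, with $\alpha_i>0$ and $\sum_i\alpha_i^2=1$. This preserves both $f$ and $R$. Every feasible $\theta'$ sufficiently close to the resulting network satisfies
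$$R(\theta')\ge\sum_i|a_i'|\|w_i'\|\ge\sum_ia_i'G_\lambda(w_i')=\sum_n\lambda_ny_nf_{\theta'}(x_n)\ge\sum_n\lambda_n=R(\bar\theta).$$
These networks are therefore local minimizers, and $\dim\mathcal B\ge m-k$. By Step 3, every type with positive probability has $\dim\Sigma\le k$.

**Step 5: counting directions.** For $\nu\in\mathbb R^N$, write $v(\nu)=\sum_n\nu_nx_n$. For $j\in J$ and every $n$, the vector $\nu=\mu_{\cdot j}$ satisfies at least one of the three affine equations
$$\nu_n=0,\qquad \nu_n=\lambda_ny_n,\qquad x_n^\top v(\nu)=0 .$$
We show by induction on $q$ that the vectors $\mu_{\cdot j}$ in an affine subspace $F$ of dimension $q$ give at most $3^q$ distinct vectors $v_j$. The case $q=0$ is immediate.

Suppose first that, for every $n$, one of the three equations holds throughout $F$. Then for $\nu,\nu'\in F$,
$$\|v(\nu)-v(\nu')\|^2=\sum_n(\nu_n-\nu_n')\,x_n^\top\big(v(\nu)-v(\nu')\big)=0,$$
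so there is only one value. Otherwise, some $n$ places all the relevant vectors in three proper affine subspaces of $F$, and the induction hypothesis applies.

Taking $F=\Sigma$ gives at most $3^k$ distinct vectors $v_j$. They lie in $v(\Sigma)$, which has dimension at most $k$. Since $w_j=a_jv_j$, the structural claim follows.

Finally, $f_\theta$ is a linear map to $\mathbb R^k$ followed by at most $2\cdot3^k$ ReLUs. It is thus computed by a depth-three network with $O(kd+k3^k)$ parameters, and Lemma 3.5 applies. ∎

### D.2 Proof of Proposition 5.2

Let $x=(\eta s,\xi)$, where $s$ is uniform on $[-1,1]^2$ and $\xi$ is an independent standard Gaussian in $\mathbb R^2$. The teacher
$$f^\star(x)=|x_1+x_2|-|x_1-x_2|$$
uses four ReLUs and gives the label $\operatorname{sign}(s_1s_2)$. We fix a draw $(s_n,\xi_n)_{n\le N}$ and let $\eta\to0$.

An affine function of $s$ misclassifies at least one of the four points $(\pm s_1,\pm s_2)$. Therefore
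$$\mathcal L_{\mathcal D}(\theta)\ge\tfrac14\,\mathbb P_\xi\big(s\mapsto f_\theta(\eta s,\xi)\text{ is affine on }[-1,1]^2\big). \tag{9}$$

Almost surely the $\xi_n$ are pairwise nonparallel. Put $e=\xi_n/\|\xi_n\|$, and let $e_\perp$ be a unit vector orthogonal to $e$. For small $\rho>0$, the function
$$\sigma\big((e_\perp+\rho e)^\top\xi\big)-2\sigma(e_\perp^\top\xi)+\sigma\big((e_\perp-\rho e)^\top\xi\big)$$
is positive at $\xi_n$ and zero at the other training points. Hence there is a feasible network with $3N$ neurons that ignores $s$. Its objective $R_0$ does not depend on $\eta$.

**Global minimizers.** A global minimizer has a certificate with $|\mu_{nj}|\le\lambda_n$. By (7), $\sum_n\lambda_n\le R_0$. For each nonzero neuron, the first two coordinates of the unit vector $v_j$ thus have norm at most $2\eta R_0$.

For small $\eta$, the last two coordinates have norm at least $1/2$. The neuron then changes activation within the square with probability $O(\eta)$ over $\xi$. By (9), every global minimizer has error at least $(1-O(m\eta))/4$.

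**Typical interpolators.** A fixed neighborhood of the network constructed above interpolates for all small $\eta$. So the prior probability of interpolation stays bounded away from zero.

For prior-almost every $\theta$, each $w_j$ has a nonzero component in the last two coordinates. Then (9) gives $\liminf_{\eta\to0}\mathcal L_{\mathcal D}(\theta)\ge1/4$. By dominated convergence, the prior probability of $\{\mathcal L_{\mathcal D}<1/5\}$ tends to zero, and so does its posterior probability.

For almost every draw, both assertions therefore hold for all sufficiently small $\eta$. Choosing $\eta$ small enough makes them hold with probability at least $0.9$. ∎
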